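# A Short Proof of the Floating-Point Lipschitz Robustness Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray proved that a Lipschitz robustness check stays sound for a network executed in floating point, provided that it includes an overflow test and subtracts two explicit error terms from the margin. His proof imports a backward error theorem for dot products, and adds separate analyses of overflow, of the hidden layers and of the output layer.

We prove the same theorem, with the same constants, from the rounding bounds for one addition and one multiplication. While a neuron is evaluated, we track the total magnitude of its terms and of the rounding errors made so far. This total bounds the next sum to be rounded, so each addition multiplies it by at most $1+u$, where $u$ is the unit roundoff. The bound on it before the last addition gives the overflow test, and the bound after that addition gives the error term. One inequality then handles both the hidden layers and the output margins.

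## 1 Introduction

A classifier is *robust* at an input $x$ if it assigns one class to all inputs within distance $\varepsilon$ of $x$. In real arithmetic, robustness follows when the winning output leads each rival by more than $\varepsilon$ times a Lipschitz constant for that lead [8]. Rounding can invalidate this reasoning. Murray [9] gave counterexamples and repaired the check. His main theorem [9, Theorem 6.2] guarantees that, throughout the $\varepsilon$-ball, the floating-point network neither overflows nor changes class.

Murray's is the only earlier proof of this theorem that we know. The table lists its ingredients and what replaces them here.

| Ingredient of [9] | In this paper |
|---|---|
| Mixed backward–forward error theorem for dot products, imported from LAProof [6] | Not needed |
| Entrywise monotonicity of the spectral norm, applied to the perturbation of the weights | Not needed |
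| Overflow analysis of dot products and layers (Lemma 4.1, Theorem 4.2) | The invariant of Lemma 1, which also bounds the error |
| Separate estimate for the bias addition | One more step of that invariant |
| Four-term deviation bound and its regrouping (Lemma 5.1, Corollary 5.2) | Inequality (7) |
| Second deviation analysis for the output layer (Lemma 6.1) | Inequality (7) again |

The main saving concerns overflow. Error bounds hold only if nothing overflows, while excluding overflow requires bounds on values that already contain errors. We track one number that controls both (Section 3). Section 4 carries the resulting estimate through the network, and Section 5 deduces the certificate. The constants, the layer-by-layer order of the induction and the closing chain of inequalities are Murray's.

We prove the theorem in full. It allows underflow, every summation order, any width and depth, and local Lipschitz constants. We do not treat the measured variants or the spectral-norm algorithm of [9], which are separate results.

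**Use of generative AI.** An AI system (Claude) wrote this paper, including its proofs. Unlike Murray's, the proofs have not been mechanised.

## 2 Background and Floating-Point Semantics

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Absolute values and inequalities of vectors and matrices are entrywise, and $\mathbf 1$ is the all-ones vector. The closed Euclidean ball is $B(x,\varepsilon)$. The setting is that of [9, §3].

### 2.1 Rounding

Let $\mathbb F$ be the set of finite values of a floating-point format and $F_{\max}$ its largest element. Let $u$ be its unit roundoff and $a_{\mathrm{mul}}$ half its smallest positive subnormal.

We use only the standard model of round-to-nearest with gradual underflow [4, Ch. 2]. If an operation on elements of $\mathbb F$ has exact result $t$ with $|t|<F_{\max}$, then it does not overflow, and its *rounding error* $\mathrm{fl}(t)-t$ satisfies

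$$
|\mathrm{fl}(t)-t|\le
\begin{cases}
u|t| & \text{for an addition,}\\
u|t|+a_{\mathrm{mul}} & \text{for a multiplication.}
\end{cases}
\tag{1}
$$

A dot product of length $n\ge1$ is computed by $n$ multiplications and $n-1$ additions. The order and bracketing are arbitrary and may vary between evaluations. An initial addition to a zero accumulator is exact, so we ignore it.

Put

$$
q=1+u,\qquad \kappa_n=q^{n+1}-1,\qquad \eta_n=q^{n+1}\,n\,a_{\mathrm{mul}}.
$$

In the notation of [9], $q^n=1+\gamma_n$, $q^{n-1}n\,a_{\mathrm{mul}}=a^{\mathrm{fwd}}_{\mathrm{dot}}(n)$ and $\eta_n=(1+u)\,a_{\mathrm{dot}}(n)$. The constant $\kappa_n=\gamma_n+u(1+\gamma_n)$ is the same in both papers.

### 2.2 Networks and Margins

Layer $\ell\in\{1,\dots,L\}$ has weights $W_\ell\in\mathbb F^{n_{\ell+1}\times n_\ell}$, with rows $W_{\ell,i}$, and a bias $b_\ell\in\mathbb F^{n_{\ell+1}}$. Its activation $\varphi_\ell:\mathbb R\to\mathbb R$ acts entrywise, fixes $0$ and is $\lambda_\ell$-Lipschitz. It maps $\mathbb F$ into $\mathbb F$ and is evaluated exactly there. The last activation $\varphi_L$ is the identity.

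On an input $v$, the real and floating-point executions start from $z_0=\hat z_0=v$ and compute

$$
\begin{aligned}
a_\ell&=W_\ell z_{\ell-1}+b_\ell, & z_\ell&=\varphi_\ell(a_\ell),\\
\hat a_\ell&=\mathrm{fl}\bigl(\mathrm{fl}(W_\ell\hat z_{\ell-1})+b_\ell\bigr), & \hat z_\ell&=\varphi_\ell(\hat a_\ell).
\end{aligned}
$$

The floating-point execution requires $v\in\mathbb F^{n_1}$. Fix a class $i^*$. The *margins* against a class $j\ne i^*$ are the exact differences

$$
m_j(v)=a_{L,i^*}-a_{L,j},\qquad \hat m_j(v)=\hat a_{L,i^*}-\hat a_{L,j}.
$$

## 3 Overflow and Rounding Error in One Neuron

In the following lemma, a single quantity $H$ both excludes overflow and bounds the error.

**Lemma 1 (One neuron).** *Let $w,z\in\mathbb F^n$ and $b\in\mathbb F$, and put*

$$
T=\sum_k|w_kz_k|,\qquad H=q^nT+q^{n-1}n\,a_{\mathrm{mul}}+|b|.
$$

*If $H<F_{\max}$, then no operation in $\hat s=\mathrm{fl}(\mathrm{fl}(w\cdot z)+b)$ overflows, and*

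$$
|\hat s-(w\cdot z+b)|\;\le\;qH-T-|b|\;\le\;\kappa_nT+u|b|+\eta_n.
$$

*Proof.* We may perform the multiplications first. None overflows, since $|w_kz_k|\le T<F_{\max}$. From then on, let $K$ be the sum of the magnitudes of the terms $w_kz_k$ and of all rounding errors made so far. By (1), initially $K\le qT+n\,a_{\mathrm{mul}}$.

The exact result of any addition is a sum of some of the terms and some of the earlier errors, each occurring at most once. Its magnitude is therefore at most $K$. By (1),

> $(\ast)$ an addition begun with $K<F_{\max}$ does not overflow, and multiplies $K$ by at most $q$.

Induction with $(\ast)$ shows that, for each $p\le n-1$, the first $p$ additions do not overflow and leave

$$
K\le q^p\,(qT+n\,a_{\mathrm{mul}})\le H-|b|<F_{\max}.
$$

Once the dot product is complete, count $b$ as a further term. This raises $K$ to at most $H$. So $(\ast)$ also applies to the bias addition, which leaves $K\le qH$.

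Finally, $\hat s-(w\cdot z+b)$ is the sum of all the rounding errors, and their magnitudes add up to $K-T-|b|$. This proves the first inequality. The second holds because $qH-T-|b|=\kappa_nT+u|b|+\eta_n/q$. ∎

**Fused multiply-adds.** The lemma also holds if some products are fused with the additions that consume them. A fused operation with exact result $t$ errs by at most $u|t|+a_{\mathrm{mul}}$. Charge its $a_{\mathrm{mul}}$ to $K$ at the start, in place of that product's rounding error, and charge $u|t|$ when it executes. The initial bound on $K$ and the step $(\ast)$ are unchanged, and the errors total at most $K-T-|b|$ in magnitude.

## 4 Bounding the Deviation of the Margins

We first recall the quantities that Murray's check computes. Given a bound $\rho\ge0$ on the input norm, set $r_0=\rho$ and $D_0=0$. For $1\le\ell<L$, define

$$
r_\ell=\lambda_\ell\bigl(\|W_\ell\|\,r_{\ell-1}+\|b_\ell\|\bigr),
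\tag{2}
$$

$$
D_\ell=\lambda_\ell\Bigl(\|W_\ell\|\,D_{\ell-1}+\kappa_{n_\ell}\bigl\||W_\ell|\bigr\|\,(r_{\ell-1}+D_{\ell-1})+u\|b_\ell\|+\eta_{n_\ell}\sqrt{n_{\ell+1}}\Bigr).
\tag{3}
$$

For $j\ne i^*$, define

$$
\begin{aligned}
E_j(\rho)={}&\|W_{L,i^*}-W_{L,j}\|\,D_{L-1}+\kappa_{n_L}\bigl\||W_{L,i^*}|+|W_{L,j}|\bigr\|\,(r_{L-1}+D_{L-1})\\
&+u\bigl(|b_{L,i^*}|+|b_{L,j}|\bigr)+2\eta_{n_L}.
\end{aligned}
\tag{4}
$$

Collecting the coefficient of $D$ puts (3) and (4) in the form $\alpha D+\beta(r)$ used in [9]. In particular, Murray's $E_{\mathrm{ctr}}^{(j,i^*)}$ and $E_{\mathrm{ball}}^{(j,i^*)}$ are exactly $E_j(\|x\|)$ and $E_j(\|x\|+\varepsilon)$.

Call $\rho$ *safe* if, for every $1\le\ell\le L$,

$$
q^{n_\ell}\max_i\|W_{\ell,i}\|\,(r_{\ell-1}+D_{\ell-1})+q^{n_\ell-1}n_\ell\,a_{\mathrm{mul}}+\|b_\ell\|_\infty<F_{\max}.
\tag{5}
$$

This is the first of Murray's two overflow conditions. We omit the second, $\max_i\|W_{\ell,i}\|_\infty\,(r_{\ell-1}+D_{\ell-1})<F_{\max}$, which (5) implies.

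**Lemma 2 (Margin deviation).** *Let $\rho$ be safe, and let $v\in\mathbb F^{n_1}$ satisfy $\|v\|\le\rho$. Then the execution on $v$ does not overflow, and $|\hat m_j(v)-m_j(v)|\le E_j(\rho)$ for every $j\ne i^*$.*

*Proof.* We show by induction on $\ell\le L$ that the execution reaches layer $\ell$ without overflow, and that

$$
\|z_{\ell-1}\|\le r_{\ell-1},\qquad \|\hat z_{\ell-1}-z_{\ell-1}\|\le D_{\ell-1}.
$$

This holds for $\ell=1$. Assume it for $\ell$, and drop the subscripts: $z,\hat z,r,D$ have index $\ell-1$, while $W,b,a,\hat a,n$ have index $\ell$.

We have $\|\hat z\|\le r+D$. By Cauchy–Schwarz and (5), Lemma 1 applies to every neuron of the layer. Hence the layer does not overflow, and

$$
\hat a-a=W(\hat z-z)+\xi,\qquad |\xi|\le\kappa_n|W||\hat z|+u|b|+\eta_n\mathbf 1.
\tag{6}
$$

Multiply (6) on the left by any matrix $C$ and take norms. Since $|C\xi|\le|C||\xi|$, we obtain

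$$
\|C(\hat a-a)\|\le\|CW\|\,D+\kappa_n\bigl\||C||W|\bigr\|\,(r+D)+u\bigl\||C||b|\bigr\|+\eta_n\bigl\||C|\mathbf 1\bigr\|.
\tag{7}
$$

If $\ell<L$, take $C=I$. By (3), $\|\hat z_\ell-z_\ell\|\le\lambda_\ell\|\hat a-a\|\le D_\ell$. By (2) and $\varphi_\ell(0)=0$, also $\|z_\ell\|\le\lambda_\ell\|a\|\le r_\ell$. This completes the inductive step.

If $\ell=L$, let $C$ be the row with $1$ in position $i^*$, $-1$ in position $j$ and zeros elsewhere. The left side of (7) is then $|\hat m_j(v)-m_j(v)|$, and the right side is $E_j(\rho)$. ∎

## 5 The Robustness Certificate

**Theorem 3 (Floating-point robustness certificate; Murray [9, Theorem 6.2]).** *Take a network as in Section 2, an input $x\in\mathbb F^{n_1}$, a radius $\varepsilon\ge0$ and a class $i^*$. Assume that:*

1. *$\|x\|+\varepsilon$ is safe;*
2. *for each $j\ne i^*$, the real margin $m_j$ is $L_j$-Lipschitz on $B(x,\varepsilon)$, where $L_j\ge0$;*
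3. *for each $j\ne i^*$,*

$$
\hat m_j(x)>L_j\,\varepsilon+E_j(\|x\|)+E_j(\|x\|+\varepsilon).
$$

*Then on every $x'\in B(x,\varepsilon)\cap\mathbb F^{n_1}$ no operation overflows, and $\hat m_j(x')>0$ for all $j\ne i^*$. The floating-point network therefore assigns $x'$ the class $i^*$.*

*Proof.* The coefficients in (2) and (3) are nonnegative, so the left side of (5) is nondecreasing in $\rho$. Hence $\|x\|$ is safe as well. Apply Lemma 2 to $x'$ with $\rho=\|x\|+\varepsilon$, and to $x$ with $\rho=\|x\|$. Neither execution overflows, and

$$
\begin{aligned}
\hat m_j(x')&\ge m_j(x')-E_j(\|x\|+\varepsilon)\\
&\ge m_j(x)-L_j\,\varepsilon-E_j(\|x\|+\varepsilon)\\
&\ge \hat m_j(x)-E_j(\|x\|)-L_j\,\varepsilon-E_j(\|x\|+\varepsilon)\;>\;0. \qquad ∎
\end{aligned}
$$

Spectral norms entered the argument only through $\|Ay\|\le\|A\|\,\|y\|$. The proof therefore applies unchanged when a certifier replaces them by upper bounds.

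## 6 Related Work

**Rounding in sums and dot products.** It is classical that the error of a floating-point sum, in any order, is the sum of its local rounding errors [4, §4.2]. Forward bounds of the kind in Lemma 1 are classical too [4, §3.1], and LAProof [6] mechanises versions that account for underflow. Jeannerod and Rump [5] and Lange and Rump [7] bound the total magnitude of the local errors, and obtain sharper constants from finer properties of rounding. Lemma 1 borrows this bookkeeping by local errors. Its contribution is to obtain Murray's overflow test and his error constants, bias included, from one running total.

**Rounding in networks.** Beuzeville et al. [1] and El Arar et al. [3] give backward and forward error analyses of inference at a given input, in the absence of overflow. The closest precedent for (6) is the entrywise recurrence of Bhattacharjee et al. [2, Lemma 1], which also treats a layer's rounding as an additive error. That lemma does not give Theorem 3. It assumes that neither overflow nor underflow occurs, propagates earlier errors through $|W|$ instead of $W$, and charges the bias about $(n+1)u|b|$ instead of $u|b|$.

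**Lipschitz certification.** Leino et al. [8] use the real-arithmetic margin check, and Tobler et al. [10] formally verify an implementation of it. The floating-point certificate, its Rocq mechanisation and its experimental evaluation are due to Murray [9].

## 7 Conclusion

Murray's certificate follows from the one-operation rounding model by two short inductions, one over the additions in a neuron and one over the layers. The first settles overflow and rounding error together, and the second treats hidden layers and margins by the same inequality. Since no theorem about floating-point dot products is imported, we expect the argument to allow a smaller mechanisation, which we have not attempted.
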